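# A short proof of consistency for prediction from right censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y$ be a bounded nonnegative response with covariate vector $X$, and let $Y$ be censored from the right by a variable independent of $(X,Y)$. Kohler, Máthé and Pintér showed that local averaging, least squares and smoothing spline estimates with Kaplan–Meier weights are strongly consistent. Their proofs rest on the Stute–Wang strong law and on covering number bounds for VC classes and Sobolev classes.

We prove all three theorems without these results. The key observation is that the Kaplan–Meier estimate is the probability of an event about records when the sample is put in random order. This gives its strong consistency, including at the right endpoint, in three short steps. Two direct bounds on random sign averages replace the covering numbers.

*AMS classification:* Primary 62G05; secondary 62G20.

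*Key words and phrases:* censored data, Kaplan–Meier estimator, records, regression estimate, universal consistency, Rademacher averages.

## 1 Introduction

Consider a random vector $X$ in $\mathbb R^d$ with distribution $\mu$ and a bounded survival time $Y\ge0$. Write $\|\cdot\|$ for the norm of $L_2(\mu)$ and put $m(x)=\mathbf E\{Y|X=x\}$. The risk $R(f)=\mathbf E|f(X)-Y|^2$ of a predictor $f$ satisfies

$$R(f)=R(m)+\|f-m\|^2. \tag{1}$$

Accordingly, estimates $m_n$ are called strongly consistent if $\|m_n-m\|\to0$ a.s. Under right censoring by a variable $C\ge0$, only $X$, $Z=\min\{Y,C\}$ and $\delta=I_{[Y\le C]}$ are seen. The data are the triples $(X_i,Z_i,\delta_i)$, $i\le n$, obtained from independent copies $(X_i,Y_i,C_i)$ of $(X,Y,C)$.

Carbonez, Györfi and van der Meulen (1995) proved strong consistency of a partitioning estimate for such data. Kohler, Máthé and Pintér (2002) simplified the argument and obtained three theorems, covering local averaging, least squares and smoothing spline estimates. See also Chapter 26 of Györfi et al. (2002). All three theorems depend on the almost sure uniform convergence of the Kaplan–Meier estimate up to the endpoint of the support of $Y$. This is delicate because few observations may be at risk near the endpoint, and it is quoted from Stute and Wang (1993). The last two theorems also use Pollard's inequality and the covering number bounds of Haussler and of Kohler and Krzyżak.

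Stute and Wang (1993) establish a reverse supermartingale property and then identify the limit by a separate analysis. Gill (1994) gave a simplified version. We keep their use of symmetric $\sigma$-fields and of the Hewitt–Savage law. However, we exhibit the estimate as the conditional probability of an explicit event which decreases with $n$. Convergence is then immediate, and the limit comes from a one-line calculation. This representation is related to the redistribution algorithm of Efron (1967), to the combinatorial approach of Mauro (1985) and to the recursion of Tichy (2025). We have not seen it stated in terms of records. The independence of record indicators behind it is classical (Rényi (1962)), as is the connection between records and hazard measures (Shorrock (1972)).

The comparison of estimated and true censoring weights, and the use of truncation, follow Kohler, Máthé and Pintér (2002). For the least squares and spline estimates we use a single lemma based on Rademacher averages. That method, including the bound for balls in a Hilbert space, is standard in learning theory (Bartlett and Mendelson (2002)). Related penalized estimates for censored data are studied by Goldberg and Kosorok (2017). Apart from textbook probability, we quote only Sauer's lemma, McDiarmid's inequality and Sobolev's inequality. No result on censored data or on regression estimates enters the proofs.

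Section 2 fixes the notation for the three methods, and Section 3 adapts them to censoring. The theorems are stated in Section 4 and proved in Section 5. The appendix collects the standard inequalities.

## 2 Three methods for uncensored data

A *local averaging estimate* has the form $\sum_{i=1}^nW_{n,i}(x)Y_i$, with weights determined by $x,X_1,\dots,X_n$.

A *least squares estimate* minimizes $\frac1n\sum_i|f(X_i)-Y_i|^2$ over a given class $\mathcal F_n$. We write $V_n$ for the VC dimension of the family of subgraphs $\{(x,s):s\le f(x)\}$, $f\in\mathcal F_n$. This is the largest size of a finite set from which the family cuts out every subset.

A *smoothing spline estimate* minimizes the same average plus $\lambda_nJ_k^2(f)$, where $\lambda_n>0$, $2k>d$ and

$$J_k^2(f)=\sum_{|\alpha|=k}\frac{k!}{\alpha_1!\cdots\alpha_d!}\int_{\mathbb R^d}|\partial^\alpha f(x)|^2\,dx.$$

The minimum is over the space $W^k(\mathbb R^d)$ of continuous functions whose weak derivatives of order $k$ are square integrable.

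As usual, minimizers are assumed to exist, and the estimates and the suprema over $\mathcal F_n$ are assumed to be measurable.

## 3 Basic ideas

### 3.1 Weighting the uncensored observations

Put $F(t)=\mathbf P\{Y>t\}$, $G(t)=\mathbf P\{C>t\}$ and $L=\sup\{t:F(t)>0\}$. The model assumption is

$$C\text{ is independent of }(X,Y),\quad L<\infty,\quad G\text{ is continuous},\quad G(L)>0. \tag{2}$$

Thus $Y$, $Z$ and $m$ take values in $[0,L]$. Since $\mathbf P\{Z>t\}=F(t)G(t)>0$ for $t<L$,

$$M_n:=\max\{Z_1,\dots,Z_n\}\uparrow L\quad a.s. \tag{3}$$

Let $w_i=\delta_i/G(Z_i)$, so that $0\le w_i\le1/G(L)$. Because $\mathbf E\{\delta|X,Y\}=G(Y)$, every bounded measurable $h$ satisfies

$$\mathbf E\{w_ih(X_i,Z_i)\}=\mathbf E\,h(X,Y). \tag{4}$$

Weights of this kind were used for regression by Koul, Susarla and Van Ryzin (1981).

### 3.2 The Kaplan–Meier estimator and records

Observation $i$ is *censored* if $\delta_i=0$. By continuity of $G$, almost surely no censored $Z_i$ equals another $Z_j$. Ties among uncensored values are allowed. With $N_i=\#\{j\le n:Z_j\ge Z_i\}$, the Kaplan–Meier estimate of $G$ is therefore

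$$G_n(t)=\prod_{i\le n:\ \delta_i=0,\ Z_i\le t,\ Z_i<M_n}\Big(1-\frac1{N_i}\Big). \tag{5}$$

The largest observation contributes no factor, as in Kohler, Máthé and Pintér (2002). Hence $G_n>0$.

Call observation $i$ a *record* if $Z_i>Z_j$ for all $j<i$. In particular, the first observation is a record. When the sample is shuffled, the censored observations become records independently, with probabilities $1/N_i$. So (5) is the probability that none of the observations in the product becomes a record. Lemma 1 below exploits this.

### 3.3 Definition of the estimates

Set $\hat w_i=\delta_i/G_n(Z_i)$ and $\hat R_n(f)=\frac1n\sum_{i=1}^n\hat w_i|f(X_i)-Z_i|^2$. The three methods become

$$\tilde m_{n,1}(x)=\sum_{i=1}^nW_{n,i}(x)\hat w_iZ_i,$$

$$\tilde m_{n,2}=\arg\min_{f\in\mathcal F_n}\hat R_n(f),\qquad \tilde m_{n,3}=\arg\min_{f\in W^k(\mathbb R^d)}\big(\hat R_n(f)+\lambda_nJ_k^2(f)\big).$$

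Any minimizer may be chosen. The final estimate $m_{n,j}$ is $\tilde m_{n,j}$ truncated to $[0,M_n]$.

## 4 Main results

The following are Theorems 1–3 of Kohler, Máthé and Pintér (2002). In Theorem 1 we omit their hypothesis that the weights sum to at most one.

### 4.1 Local averaging estimates

**Theorem 1** *Let the weights $W_{n,i}$ be nonnegative. Suppose that the uncensored estimate $\sum_iW_{n,i}Y_i$ is strongly consistent for every distribution of $(X,Y)$ with bounded $Y$. Then (2) implies $\|m_{n,1}-m\|\to0$ a.s.*

Their corollaries on partitioning, kernel and nearest neighbor estimates are special cases.

### 4.2 Least squares estimates

**Theorem 2** *Let $V_n/n\to0$. Suppose that for every $a>0$ and every continuous $g:\mathbb R^d\to[0,L]$ vanishing outside $[-a,a]^d$,*

$$\inf_{f\in\mathcal F_n,\ 0\le f\le L}\ \sup_{x\in[-a,a]^d}|f(x)-g(x)|\to0. \tag{6}$$

*Then (2) implies $\|m_{n,2}-m\|\to0$ a.s.*

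### 4.3 Smoothing spline estimates

**Theorem 3** *Let $2k>d$, $\lambda_n\to0$ and $n\lambda_n\to\infty$. If $X$ is a.s. bounded, then (2) implies $\|m_{n,3}-m\|\to0$ a.s.*

## 5 Proofs

Let $T$ denote truncation to $[0,L]$. We have $|m_{n,j}-T\tilde m_{n,j}|\le L-M_n$ everywhere. By (3), it is enough in each theorem to prove $\|T\tilde m_{n,j}-m\|\to0$ a.s.

**Lemma 1** *Under (2), $\rho_n:=\sup_{0\le t\le L}|G(t)/G_n(t)-1|\to0$ a.s.*

**Proof.** The $G_n$ are monotone, and $G$ is continuous and positive on $[0,L]$. Hence it suffices to show $G_n(t)\to G(t)$ a.s. for each fixed $t\in[0,L]$. Replace $Y$ by $\min\{Y,t\}$. This preserves (2), with $L=t$. Since a.s. no $C_i$ equals $t$, it also leaves the factors of $G_n(t)$ in (5) unchanged. So we may assume $t=L$. Define

$$A_n=\{\text{there is no censored record } i\le n\text{ with }Z_i<M_n\},$$

$$A=\{\text{the infinite sequence has no censored record}\}.$$

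The events $A_n$ decrease. A censored value satisfies $Z_i<Y_i\le L$, so by (3) it is eventually below $M_n$. Thus $A_n\downarrow A$ up to a null set.

*In the first step we show*

$$G_n(L)=\mathbf P\{A_n|\mathcal S_n\}\quad a.s., \tag{7}$$

where $\mathcal S_n$ is the $\sigma$-field of events in $(Z_i,\delta_i)_{i\ge1}$ that are invariant under permutations of the first $n$ pairs.

By exchangeability, the right side is the probability of $A_n$ when the given $n$ pairs are listed in uniformly random order. Build this list by inserting the pairs in order of decreasing $Z$, with ties taken in any fixed order. The $r$-th pair goes to one of the $r$ available positions, uniformly and independently. A censored pair $i$ is inserted at step $N_i$, and it is a record of the final list exactly when it is inserted at the front. These events are independent and have probabilities $1/N_i$. Comparison with (5) gives (7).

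*In the second step we show $G_n(L)\to\mathbf P\{A\}$ a.s.* For $n\ge l$, (7) gives

$$\mathbf P\{A|\mathcal S_n\}\le G_n(L)\le\mathbf P\{A_l|\mathcal S_n\}.$$

The $\mathcal S_n$ decrease, and their intersection is trivial by the Hewitt–Savage law. By backward martingale convergence, the two bounds tend a.s. to $\mathbf P\{A\}$ and $\mathbf P\{A_l\}$. Now let $l\to\infty$.

*In the third step we show $\mathbf P\{A\}=G(L)$.* Let $U_n=1/G(M_n)$ if the first $n$ observations contain no censored record, and $U_n=0$ otherwise. If $U_n=0$, then $U_{n+1}=0$. If $U_n>0$ and $M_n=z$, then

$$U_{n+1}=\frac{I_{[Z_{n+1}\le z]}}{G(z)}+w_{n+1}I_{[Z_{n+1}>z]}.$$

By (4), its conditional mean given the first $n$ observations is

$$\frac{1-F(z)G(z)}{G(z)}+F(z)=\frac1{G(z)}=U_n.$$

Hence $\mathbf EU_n=\mathbf EU_1=\mathbf Ew_1=1$. Also $0\le U_n\le1/G(L)$, and $U_n\to I_A/G(L)$ a.s. by (3). Bounded convergence gives $\mathbf P\{A\}=G(L)$. $\square$

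We use Lemma 1 only through the inequality

$$|\hat w_i-w_i|\le\rho_nw_i\qquad(i\le n). \tag{8}$$

### 5.1 Proof of Theorem 1

By (4), the bounded responses $w_iZ_i$ have regression function $m$. So by hypothesis $\bar m_n=\sum_iW_{n,i}w_iZ_i$ satisfies $\|\bar m_n-m\|\to0$ a.s. All summands are nonnegative, and hence (8) gives $|\tilde m_{n,1}-\bar m_n|\le\rho_n\bar m_n$. Therefore

$$\|T\tilde m_{n,1}-m\|\le\|\tilde m_{n,1}-m\|\le\rho_n\|\bar m_n\|+\|\bar m_n-m\|\to0\quad a.s.\qquad\square$$

### 5.2 Proof of Theorem 2

The next lemma serves for both remaining theorems. Let $S$ be the support of $\mu$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. For a class $\mathcal G$ of functions put $T\mathcal G=\{Tf:f\in\mathcal G\}$ and

$$r_n(\mathcal G)=\sup_{x_1,\dots,x_n\in S}\mathbf E\sup_{f\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_if(x_i).$$

**Lemma 2** *Assume (2). Let $f_n:\mathbb R^d\to[0,L]$ be nonrandom functions with $\|f_n-m\|\to0$, and let $\mathcal G_n$ be nonrandom classes with $r_n(\mathcal G_n)\to0$. Suppose that the estimates $\tilde m_n$ satisfy, almost surely,*

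$$\hat R_n(\tilde m_n)\le\hat R_n(f_n)+o(1)\qquad\text{and}\qquad T\tilde m_n\in T\mathcal G_n\ \text{ for all large }n.$$

*Then $\|T\tilde m_n-m\|\to0$ a.s.*

**Proof.** We may assume $L>0$. Define $R_n$ like $\hat R_n$, with $w_i$ in place of $\hat w_i$. By (4), $\mathbf ER_n(Tf)=R(Tf)$. The maps $u\mapsto w_i|Tu-Z_i|^2$ have values in $[0,L^2/G(L)]$ and Lipschitz constant $2L/G(L)$. So Lemmas 3(a) and 4 of the appendix, with the Borel–Cantelli lemma, give

$$\sup_{f\in\mathcal G_n}\big(R(Tf)-R_n(Tf)\big)\le o(1)\quad a.s.$$

Hoeffding's inequality likewise gives $R_n(f_n)-R(f_n)\to0$ a.s. Both statements remain true for $\hat R_n$, because (8) yields $|\hat R_n(Tf)-R_n(Tf)|\le\rho_nL^2/G(L)$ for all $f$. Finally, truncation does not increase $\hat R_n$, since $Z_i\in[0,L]$. Thus almost surely

$$R(T\tilde m_n)\le\hat R_n(T\tilde m_n)+o(1)\le\hat R_n(f_n)+o(1)=R(f_n)+o(1).$$

By (1), this says $\|T\tilde m_n-m\|^2\le\|f_n-m\|^2+o(1)$. $\square$

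**Proof of Theorem 2.** Given $\epsilon>0$, choose a continuous $g:\mathbb R^d\to[0,L]$ with compact support and $\|g-m\|\le\epsilon$. Choose a cube $Q=[-a,a]^d$ containing that support, with $L^2\mu(Q^c)\le\epsilon^2$. Every $f$ with values in $[0,L]$ then satisfies $\|f-m\|\le\sup_Q|f-g|+2\epsilon$. So by (6) there are, for large $n$, functions $f_n\in\mathcal F_n$ with values in $[0,L]$ and $\|f_n-m\|\to0$. By definition, $\hat R_n(\tilde m_{n,2})\le\hat R_n(f_n)$.

Take $\mathcal G_n=T\mathcal F_n$ and write

$$Tf(x)=\int_0^LI_{[s\le f(x)]}\,ds.$$

Let $v_n=\max\{V_n,1\}$, which is at most $n$ for large $n$. For fixed $s,x_1,\dots,x_n$, Lemma 5 shows that there are at most $(en/v_n)^{v_n}$ vectors $(I_{[s\le f(x_i)]})_{i\le n}$ with $f\in\mathcal F_n$. Move the supremum inside the integral and apply Lemma 3(b) for each $s$. This gives

$$r_n(\mathcal G_n)\le L\sqrt{2\,\frac{v_n}n\log\frac{en}{v_n}}\to0.$$

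Lemma 2 now applies. $\square$

### 5.3 Proof of Theorem 3

Choose smooth compactly supported $g_j:\mathbb R^d\to[0,L]$ with $\|g_j-m\|\to0$. Put $f_n=g_{j(n)}$, where $j(n)\to\infty$ so slowly that $\lambda_nJ_k^2(f_n)\to0$. Then $\hat R_n(\tilde m_{n,3})\le\hat R_n(f_n)+o(1)$. It remains to find the classes $\mathcal G_n$ for Lemma 2.

A polynomial $p$ with $\|p\|=0$ vanishes on the compact set $S$. So the restrictions to $S$ of the polynomials of degree less than $k$ have an $L_2(\mu)$-orthonormal basis $\phi=(\phi_1,\dots,\phi_q)$. Apply Lemma 6 to a ball containing $S$, and write $p_f=\langle\theta_f,\phi\rangle$ on $S$, with $\theta_f\in\mathbb R^q$.

The vector $D^kf$ of derivatives of order $k$ has norm $J_k(f)$ in a Hilbert space $H$, a weighted sum of copies of $L_2(\mathbb R^d)$. By Lemma 6, the linear functionals $D^kf\mapsto f(x)-p_f(x)$ are well defined and bounded, uniformly in $x\in S$. The Riesz representation theorem gives a constant $c$ and vectors $\psi_x\in H$ such that

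$$f(x)=\langle\theta_f,\phi(x)\rangle+\langle D^kf,\psi_x\rangle,\qquad|\phi(x)|\le c,\quad\|\psi_x\|_H\le c\qquad(x\in S). \tag{9}$$

With $K=(10+8c)L$, set

$$\mathcal G_n=\{f\in W^k(\mathbb R^d):\ |\theta_f|+J_k(f)\le K\lambda_n^{-1/2}\}.$$

If $u_1,\dots,u_n$ are vectors of norm at most $c$ in a Hilbert space, then $\sum_i\sigma_iu_i$ has expected squared norm at most $nc^2$. So (9) and the Cauchy–Schwarz inequality give

$$r_n(\mathcal G_n)\le\frac{2cK}{\sqrt{n\lambda_n}}\to0.$$

We finish by showing that a.s. $f=\tilde m_{n,3}$ lies in $\mathcal G_n$ for large $n$. Put $\|h\|_n^2=\frac1n\sum_i\hat w_ih(X_i)^2$. By (4), (8) and the strong law of large numbers, almost surely $\|1\|_n\to1$ and the matrix $\frac1n\sum_i\hat w_i\phi(X_i)\phi(X_i)^\top$ tends to the identity. Hence for large $n$,

$$\lambda_n\le1,\qquad\|1\|_n\le2,\qquad|\theta|\le2\|\langle\theta,\phi\rangle\|_n\ \text{ for all }\theta\in\mathbb R^q.$$

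Comparison with the zero function gives $\hat R_n(f)+\lambda_nJ_k^2(f)\le\hat R_n(0)\le4L^2$. Therefore

$$J_k(f)\le2L\lambda_n^{-1/2},\qquad\|f\|_n\le\hat R_n(f)^{1/2}+\hat R_n(0)^{1/2}\le4L.$$

By (9),

$$|\theta_f|\le2\|p_f\|_n\le2\big(4L+2cJ_k(f)\big)\le(8+8c)L\lambda_n^{-1/2}.$$

Thus $f\in\mathcal G_n$, and Lemma 2 applies. $\square$

## A Some standard inequalities

These inequalities are needed only for Theorems 2 and 3. For a nonempty bounded set $\Gamma\subset\mathbb R^n$, put $r(\Gamma)=\mathbf E\sup_{a\in\Gamma}\frac1n\sum_i\sigma_ia_i$. Lemmas 3 and 4 are the usual contraction, finite class and symmetrization bounds; see Ledoux and Talagrand (1991) and Chapter 26 of Shalev-Shwartz and Ben-David (2014). We recall their short proofs.

**Lemma 3** *(a) If $\varphi_1,\dots,\varphi_n$ have Lipschitz constant $c$, then $r(\{(\varphi_i(a_i))_{i\le n}:a\in\Gamma\})\le c\,r(\Gamma)$.*

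*(b) If $\Gamma\subset\{0,1\}^n$, then $r(\Gamma)\le\sqrt{2\log|\Gamma|/n}$.*

**Proof.** (a) Scale so that $c=1$, and remove the $\varphi_i$ one at a time. Given all signs except $\sigma_i$, let $u(a)$ be the sum of the other terms. Then

$$\sup_{a,b}\big(u(a)+u(b)+\varphi_i(a_i)-\varphi_i(b_i)\big)\le\sup_{a,b}\big(u(a)+u(b)+|a_i-b_i|\big).$$

By symmetry in $a$ and $b$, the absolute value can be dropped. The two sides are then twice the conditional mean of the supremum, with and without $\varphi_i$.

(b) For $s>0$, Jensen's inequality gives $e^{snr(\Gamma)}\le\sum_{a\in\Gamma}\mathbf Ee^{s\sum_i\sigma_ia_i}\le|\Gamma|e^{ns^2/2}$. Optimize over $s$. $\square$

**Lemma 4** *Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $\mathcal H$ be a class of functions with values in $[0,B]$. Put $\Delta=\sup_{h\in\mathcal H}\big(\mathbf Eh(\xi_1)-\frac1n\sum_ih(\xi_i)\big)$ and $\Gamma=\{(h(\xi_i))_{i\le n}:h\in\mathcal H\}$. Then for $\epsilon>0$,*

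$$\mathbf P\{\Delta>2\mathbf E\,r(\Gamma)+\epsilon\}\le e^{-2n\epsilon^2/B^2}.$$

**Proof.** For an independent copy $(\xi_i')$ we have $\mathbf E\Delta\le\mathbf E\sup_h\frac1n\sum_i(h(\xi_i')-h(\xi_i))$. Multiplying the $i$-th difference by $\sigma_i$ does not change this mean, so $\mathbf E\Delta\le2\mathbf E\,r(\Gamma)$. Changing one $\xi_i$ changes $\Delta$ by at most $B/n$. For any such function of independent variables, the inequality of McDiarmid (1989) gives $\mathbf P\{\Delta>\mathbf E\Delta+\epsilon\}\le e^{-2n\epsilon^2/B^2}$. $\square$

**Lemma 5** *(Sauer (1972)) Let $1\le v\le n$. A family of sets of VC dimension at most $v$ cuts out at most $\sum_{j\le v}\binom nj\le(en/v)^v$ subsets of any set of at most $n$ points.*

**Lemma 6** *(Sobolev's inequality; see Brenner and Scott (2008), Section 4.3) Let $2k>d$ and let $\Omega$ be a ball. There are a constant $c$ and a linear map $f\mapsto p_f$ (the averaged Taylor polynomial) from $W^k(\mathbb R^d)$ to the polynomials of degree less than $k$ such that $\sup_\Omega|f-p_f|\le cJ_k(f)$.*
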